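# Aperture conditions under which all stationary points of differential semblance are asymptotic global minimizers: Exact layered moveout

Claude

*Autonomous unpublished manuscript*

keywords: *velocity, semblance, inversion, nonhyperbolic moveout*

## ABSTRACT

Symes proved that layered differential semblance has asymptotically no spurious stationary points, provided that traveltimes are replaced by hyperbolas. This paper treats exact traveltimes, for mutes which retain the near offsets. Suppose that the velocity is smooth and known near the surface, and that the reflectivity has mean square at least $\gamma$ over every window a few wavelengths long. Then the conclusion holds for offsets up to a constant times $\gamma^{1/4}$, and this order is sharp. If laminations of velocities are admitted as variations, the conclusion holds for every reflectivity. It then suffices that ray angles stay below $45^\circ$ and the muted amplitude not grow with offset. Any angle bound below $90^\circ$ suffices with a strong enough offset taper. In these cases, and in the hyperbolic case, stationary values are bounded by a constant times the squared wavelength plus the noise energy.

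## INTRODUCTION

Velocity analysis by local optimization can be trusted only if the objective is small wherever the iteration stops. Differential semblance, which compares neighboring traces after moveout correction, was designed with this requirement in mind (Symes and Carazzone, 1991). Among quadratic semblance measures it is essentially the only one which depends smoothly on velocity and data (Stolk and Symes, 2003). Smoothness alone does not exclude secondary minima.

Symes (1999) excluded them for the convolutional model of a layered acoustic medium, *in the hyperbolic moveout approximation*. He showed that stationary values are $O(\lambda)$ for noise free data of wavelength $\lambda$, and $O(\lambda+\|E\|)$ in the presence of noise $E$. His analysis leaves two questions. First, true moveout is not hyperbolic. The discrepancy does not vanish with $\lambda$ and must be counted as noise, so the theorem gives no vanishing bound for data obeying ray theory. Second, the minimum value is quadratic in the noise. Symes obtained quadratic bounds for stationary values only within a special space of velocities, and asked whether larger values can occur otherwise.

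This paper addresses both questions, still within the primaries-only convolutional model. It proves that stationary values obey

$$J\le C(\lambda^2+\|E\|^2)$$

in three settings.

- *Hyperbolic moveout*, with Symes's admissible sets and mutes and no special parametrization (Theorem 1). This answers his question.
- *Exact moveout and arbitrary reflectivity*, when the variations are laminations, that is, fine interbeddings of two models (Theorem 2). The mute must retain the near offsets. If the muted amplitude does not grow with offset, it suffices that ray angles, measured in the fastest admissible material, stay below $45^\circ$. A strong offset taper permits any bound below $90^\circ$.
- *Exact moveout and ordinary variations of a smooth velocity* (Theorem 3). The velocity must be known in a surface layer, and the mute must decrease with offset. The reflectivity must have mean square at least $\gamma$ on windows no longer than a fixed positive power of $\lambda$, and the offsets must be at most a constant times $\gamma^{1/4}$. The RMS velocity error at a stationary point is then $O(\lambda+\|E\|)$.

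The aperture bounds do not depend on $\lambda$, and the trial model need not be close to the target. Theorem 4 shows that the order $\gamma^{1/4}$ is sharp. Beyond it, the objective on a line segment of smooth velocities can have a spurious local minimum which persists as $\lambda\to0$. I do not claim that $45^\circ$ is sharp.

The asymptotic form of the objective, and the plan of differentiating it toward the target, come from Symes (1999). Additivity of intercept time over layers (Diebold and Stoffa, 1981) and its invariance under rearrangement of layers (Gerver and Markushevich, 1966) are classical. Lamination is the relaxation of Young (1969), and the Key Lemma ends with an inequality in the style of Opial (1960). Symes et al. (2022) give related error bounds for stationary points in a single trace transmission problem. A report by Stolk (c. 2002) also studies stationary points of tomography and differential semblance in layered media and, as I recall it, goes beyond hyperbolic moveout. I have been unable to obtain that report. I use nothing from it, and claim no priority for qualitative statements which it may contain.

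The first sections describe the model and reduce the problem, noise included, to a kinematic inequality. That inequality is then proved in each of the three settings. The last section gives the counterexample.

## THE CONVOLUTIONAL MODEL WITH EXACT MOVEOUT

Parametrize depth by vertical two-way time, in $[0,t_{\max}]$. Write $m=v^2$ for the square velocity, assume $0<m_-\le m\le m_+$, and put $v_{\max}=\sqrt{m_+}$.

A *laminate* assigns to each vertical time $s$ a probability measure $\nu_s$ on $[m_-,m_+]$, which gives the proportions of the materials present there. Its kinematics are determined by

$$c(s,p)=\int\sqrt{1-p^2m}\;d\nu_s(m),\qquad |p|<1/v_{\max}. \tag{1}$$

An ordinary velocity is the case $\nu_s=\delta_{m(s)}$, and then $c$ is the cosine of the angle made by the ray with horizontal slowness $p$. The intercept time and the offset of the reflection from $t_0$ are

$$\tau(t_0,p)=\int_0^{t_0}c(s,p)\,ds,\qquad X=-\tau_p ,$$

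where variable subscripts denote partial derivatives. Note that

$$X_p=\int_0^{t_0}\!\!\int m(1-p^2m)^{-3/2}d\nu_s\,ds>0,\qquad c-pc_p=\int(1-p^2m)^{-1/2}d\nu_s\ge1 .$$

The ray $(t_0,p)$ *reaches* the data point $(t,x)$ if

$$\tau(t_0,p)+px=t,\qquad \tau_p(t_0,p)+x=0. \tag{2}$$

The map $(t_0,p)\mapsto(t,x)$ has Jacobian $cX_p>0$. For fixed $t\in(0,t_{\max}]$, each $p$ determines one $t_0\le t$, and then $dx/dp=cX_p/(c-pc_p)>0$. So at most one ray reaches each data point. Comparing the integrals for $t$ and $x$ gives

$$m_-t|p|\le|x|\le m_+t|p|. \tag{3}$$

Thus (2) defines $t_0$ and $p$ as functions of $(t,x)$. The exact traveltime is $T(t_0,x)=\max_p(\tau+px)$, and $T_x=p$, $T_{t_0}=c$.

Vary the model in (2), holding $(t,x)$ fixed. The first equation gives $\delta t_0=-\delta\tau/c$, and the second then gives

$$X_p\,\delta p=\delta\tau_p+\beta\,\delta\tau,\qquad \beta=-c_p/c, \tag{4}$$

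with everything evaluated at $(t_0,p)$.

Stars mark the target model. Write $(\sigma,q)$ for the target ray reaching $(t,x)$. The level curves of $\sigma$ are the *true events*. They have slope $dt/dx=q$, so $\nabla\sigma=\sigma_t(1,-q)$. The data are

$$S=S^*+E,\qquad S^*=a(t,x)\,r(\sigma(t,x)). \tag{5}$$

The amplitude $a$ is smooth, with $0<a_-\le a\le a_+$. The noise $E\in L^2$ is arbitrary, and may include the $O(\lambda)$ error of the convolutional model. The reflectivity satisfies

$$\|r\|\le1,\qquad r=r_1'\ \text{ for some } r_1 \text{ with } \|r_1\|\le\lambda .$$

Unmarked norms are $L^2$ norms. The last condition is the precise meaning of "wavelength $\lambda$". It holds, for instance, if $r$ is the restriction of a signal of norm at most one with no angular frequencies below $1/\lambda$.

## ADMISSIBLE MODELS AND MUTES

An *admissible set of velocities* is a $C^\infty$-bounded set $\mathcal A$ of functions $m$ with values in $[m_-,m_+]$. An *admissible set of laminates* is a set $\mathcal A$ of functions (1) which is $C^\infty$-bounded on $[0,t_{\max}]\times[-p_1,p_1]$ for each $p_1<1/v_{\max}$. A set of the first kind defines one of the second kind, whose convex hull is also admissible. The target always belongs to $\mathcal A$. Let $t_1\ge0$ be a time such that all members of $\mathcal A$ agree on $[0,t_1)$.

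A *mute* is a nonnegative $\phi\in C_0^\infty((0,t_{\max})\times\mathbf R)$. Denote its support by $\Omega$, and the least time in $\Omega$ by $t_{\min}$. The mute has *aperture* $\Theta<90^\circ$ if, in every model of $\mathcal A$, every point of $\Omega$ is reached by a ray with $|p|v_{\max}\le\sin\Theta$. By (3), this is so whenever $\Omega$ lies in the cone

$$|x|\,v_{\max}\le m_-t\sin\Theta. \tag{6}$$

On $\Omega$ we then have $t_{\min}\cos\Theta\le t_0\le t_{\max}$, so $X_p$ and the Jacobian lie between positive constants. Hence $t_0$ and $p$ have all derivatives bounded on $\Omega$, uniformly over $\mathcal A$.

The analysis of exact moveout uses the following condition, with constants $\mu\ge1$ and $K\ge0$. On every true event $\sigma>t_1$, parametrized by offset,

$$(\phi a)^2(y)\le\mu\,e^{-2K(|y|-|x|)}(\phi a)^2(x)\qquad\text{for $x$ between $0$ and $y$.} \tag{7}$$

In particular, the unmuted part of such an event is empty or an interval containing zero offset.

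The case $\mu=1$, $K=0$ says that the muted amplitude does not grow with offset. For example, suppose that $a$ does not grow along events, and take

$$\phi=\chi_1(|x|/t)\,\chi_2(t)\,\chi_3(t^2-x^2/m_-),$$

with cutoffs $\chi_1,\chi_2$ nonincreasing and $\chi_3$ nondecreasing. Each factor is nonincreasing in $|x|$ along the events of every model, by $t-px=\tau>0$ and (3). For a general amplitude the same mute gives $\mu=(a_+/a_-)^2$. If (7) holds with $K=0$, multiplying $\phi$ by $1/\cosh Kx$ produces any desired $K$, with $4\mu$ in place of $\mu$.

## ASYMPTOTIC APPROXIMATION OF DIFFERENTIAL SEMBLANCE, WITH NOISE

Differential semblance applies moveout correction, differentiation in offset, inverse moveout correction, the mute, and the smoothing operator $H=(I-\nabla^2)^{-1/2}$. By the chain rule the result is

$$J=\tfrac12\|HLS\|^2=\tfrac12\|LS\|_{H^{-1}}^2,\qquad L=\phi\,(\partial_x+p\,\partial_t+b).$$

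This is the objective $J_0$ of Symes (1999). The coefficient $b$ is $-(\partial_x+p\partial_t)$ applied to the logarithm of the trial amplitude, so $b=0$ for unit trial amplitude.

A *variation* is the one-sided derivative along the segment from the current model to another member of $\mathcal A$. Segments are straight in $m$ for a set of velocities, and straight in $c$ for a set of laminates. I assume that $b$ depends smoothly on the segment parameter and on $(t,x)$, and that $b$ and its variations are uniformly $C^1$-bounded on $\Omega$. Define the *stationarity gap*

$$g=\sup(-\delta J)\ge0,$$

the supremum being over all variations. A model is *stationary* if $g=0$. Any point at which the gradient vanishes is stationary. If $\mathcal A$ is convex, so is any local minimizer over $\mathcal A$, even one at which constraints are active.

Unless stated otherwise, constants $C$ depend only on $\mathcal A$, $\phi$, $a$ and the bounds on $b$. They never depend on the trial model, the target, $r$, $\lambda$ or $E$.

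Put $R=q-p$, and define

$$\langle f_1,f_2\rangle_r=\iint\frac{(\phi a)^2r(\sigma)^2}{1+q^2}\,f_1f_2\;dt\,dx,$$

with associated seminorm $\|\cdot\|_r$.

**Reduction Lemma:** Uniformly over $\mathcal A$,

$$\sqrt{2J}=\|R\|_r+O(\lambda+\|E\|). \tag{8}$$

Suppose that the variation $\delta p$ toward the target satisfies, for some $\kappa>0$ and $d\ge0$,

$$\langle R,\delta p\rangle_r\ge\kappa\|R\|_r^2-d^2,\qquad \|\delta p\|_r\le C_1(\|R\|_r+d). \tag{9}$$

Then, with $C$ depending also on $\kappa$ and $C_1$,

$$J+\|R\|_r^2\le C\,(g+\lambda^2+\|E\|^2+d^2). \tag{10}$$

**Proof of Reduction Lemma:** For any $C^1$ function $A$ supported in $\Omega$,

$$A\,r(\sigma)=\partial_t\big(A\,r_1(\sigma)/\sigma_t\big)-r_1(\sigma)\,\partial_t(A/\sigma_t)=O(\lambda)\quad\text{in }H^{-1}. \tag{11}$$

Define $\mathcal Iy=(U,\nabla U)$, where $U=(I-\nabla^2)^{-1}y$. This is an isometry of $H^{-1}(\mathbf R^2)$ into $L^2(\mathbf R^2)^3$.

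Let $f$ range over a $C^\infty$-bounded set. Put $A=\phi fa\sigma_t$ and $U_0=-A\,r_1(\sigma)/|\nabla\sigma|^2$. In $L^2$,

$$U_0=O(\lambda),\qquad \nabla U_0=-A\,r(\sigma)\frac{\nabla\sigma}{|\nabla\sigma|^2}+O(\lambda).$$

Take the divergence and use (11) twice to get, in $H^{-1}$,

$$(I-\nabla^2)U_0=A\,r'(\sigma)+O(\lambda)=\phi f\,\partial_tS^*+O(\lambda).$$

Since $|\nabla\sigma|=\sigma_t\sqrt{1+q^2}$, it follows that

$$\mathcal I(\phi f\,\partial_tS^*)=\Big(0,\,-\frac{\phi a\,r(\sigma)f}{\sqrt{1+q^2}}\,\frac{\nabla\sigma}{|\nabla\sigma|}\Big)+O(\lambda)\quad\text{in }L^2. \tag{12}$$

The $L^2$ inner product of two such leading terms is $\langle f_1,f_2\rangle_r$.

Set $\varepsilon=\lambda+\|E\|$. The operators $L$ and $\delta L$ are uniformly bounded from $L^2$ to $H^{-1}$, and $(\partial_x+q\partial_t)\sigma=0$. So (11) gives, in $H^{-1}$,

$$LS=-\phi R\,\partial_tS^*+O(\varepsilon),\qquad \delta L\,S=\phi\,\delta p\,\partial_tS^*+O(\varepsilon).$$

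Apply (12) with $f=R$ and $f=\delta p$. This yields (8), and also

$$-\delta J=\langle R,\delta p\rangle_r+O\big(\varepsilon\|R\|_r+\varepsilon\|\delta p\|_r+\varepsilon^2\big).$$

Under (9), the right side is at least $\frac\kappa2\|R\|_r^2-C(\varepsilon^2+d^2)$. The left side is at most $g$. Together with (8), this proves (10). **Q.E.D.**

The bound is quadratic because every error term linear in $\varepsilon$ carries a factor which (9) controls by the residual.

## HYPERBOLIC MOVEOUT

In this section only, replace $T$ by $\sqrt{t_0^2+x^2u(t_0)}$, where $1/u=t_0^{-1}\int_0^{t_0}m$. Then $p=xu(t_0)/t$. Take $\mathcal A$ and an $\mathcal A$-uniform mute as in Symes (1999), so that $t_0$ and $T_{t_0}$ lie between positive constants on $\Omega$. The Reduction Lemma still applies. Its proof used only uniform smoothness, a positive lower bound on $\sigma_t$, and $\nabla\sigma=\sigma_t(1,-q)$.

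The Key Lemma of Symes (1999) states that, in this setting,

$$u^*(\sigma)-u(t_0)=\tilde h\,\big(u^*(t_0)-u(t_0)\big),$$

where $\tilde h>0$ and $\log\tilde h$ is bounded on the mute zone, uniformly over $\mathcal A$. Thus $R=(x/t)\,\tilde h\,(u^*-u)(t_0)$.

Since $1/u$ is linear in $m$, the variation toward the target is $\delta u=(u/u^*)(u^*-u)$. Varying $t^2=t_0^2+x^2u(t_0)$ at fixed $(t,x)$ gives $\delta t_0=-x^2\delta u/(2tT_{t_0})$. Therefore

$$\delta p=\frac xt(\delta u+u'\delta t_0)=\frac xt\,\frac{t_0}{tT_{t_0}}\,\delta u=\frac{t_0\,u}{t\,T_{t_0}\,u^*\,\tilde h}\;R .$$

The factor multiplying $R$ lies between positive constants. So (9) holds with $d=0$, which proves

**Theorem 1:** With hyperbolic moveout, and the admissible sets and mutes of Symes (1999), every $m\in\mathcal A$ and all data (5) satisfy

$$J\le C(g+\lambda^2+\|E\|^2).$$

In particular, stationary values are $O(\lambda^2+\|E\|^2)$ with no further constraint on the velocity.

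## GLOBAL ANALYSIS OF STATIONARY POINTS WITH EXACT MOVEOUT: LAMINATES

For exact moveout, $\delta p$ has a nonlocal term in addition to a positive multiple of $R$. The pointwise argument above is therefore replaced by an inequality integrated along each true event. The reflectivity is constant on an event, so it plays no part in that inequality.

In the coordinates $(\sigma,x)$ we have $dt=c^*(\sigma,q)\,d\sigma$ at fixed $x$, so

$$\langle f_1,f_2\rangle_r=\int r(\sigma)^2\int wf_1f_2\,dx\,d\sigma,\qquad w=\frac{(\phi a)^2c^*(\sigma,q)}{1+q^2}.$$

Along an event $|q|$ increases with $|x|$. Hence (7) holds with $w$ in place of $(\phi a)^2$. Put

$$D=t_0-\sigma,\qquad j(\sigma)=\int wR^2dx .$$

Let $\delta_Lp$ be the variation (4) for $\delta c=c^*-c$, and let $\ell$ be an upper bound for $|x|$ on $\Omega$.

**Key Lemma:** Let the mute have aperture $\Theta$ and satisfy (7). Suppose that

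$$\text{either}\quad \mu\sin^2\Theta<2\cos^4\Theta\qquad\text{or}\quad K\ge K_0. \tag{13}$$

Then on every true event

$$\int wR\,\delta_Lp\,dx\ge\kappa j,\qquad \int w(\delta_Lp)^2dx\le Cj,\qquad \int wD^2dx\le C\ell^2j. \tag{14}$$

The constants $K_0$, $\kappa>0$ and $C$ depend only on $\mu$, $\Theta$, $m_\pm$, $t_{\min}$ and $t_{\max}$.

**Proof of Key Lemma:** If $\sigma\le t_1$, the trial and target rays coincide and $R=D=\delta_Lp=0$. So fix $\sigma>t_1$. Consider the unmuted offsets $x\ge0$; negative offsets are treated in the same way. Regard $w$ as a given weight, and change the unit of length so that $m_+=1$. Then $0\le p,q\le\sin\Theta$.

Comparison of integrands in (1) gives, for every laminate,

$$\sqrt{1-p^2}\le c\le1,\qquad 0\le-\frac{c_p}{c}\le\frac p{1-p^2},\qquad 0\le-c_{pp}\le\frac{c-pc_p}{1-p^2},\qquad X_{pp}\ge0. \tag{15}$$

Primes denote $x$ derivatives along the event. Unstarred functions are evaluated at $(t_0,p)$.

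*Step 1: Two monotone quantities.* Differentiate (2), using $t'=q$:

$$D'=R/c,\qquad D(0)=0,\qquad X_p\,p'=1-\beta R. \tag{16}$$

If $R\le0$, then $1-\beta R\ge1$. If $R>0$, then $1-\beta R\ge(1-pq)/(1-p^2)>0$. So $p$ increases along the event.

Next, $(X_p)'=X_{pp}\,p'-c_{pp}R/c$. This is nonnegative when $R\ge0$. When $R<0$ we have $|R|\le p$, and (15), (16) give

$$\frac{(X_p)'}{X_p}\ge-\frac{|c_{pp}|\,|R|\,p'}{c\,(1+\beta|R|)}\ge-\frac{|c_{pp}|\,p\,p'}{c-pc_p}\ge-\frac{p\,p'}{1-p^2}.$$

In both cases,

$$X_p/(1-p^2)\ \text{ is nondecreasing along the event.} \tag{17}$$

*Step 2: An identity for the variation.* Here $\delta\tau=\tau^*-\tau$. Since both rays reach $(t,x)$,

$$\tau(t_0,p)=\tau^*(\sigma,q)+(p-q)\,\tau^*_p(\sigma,q),\qquad \tau_p(t_0,p)=\tau_p^*(\sigma,q).$$

Taylor's formula, with $\tau^*_{pp}=-X^*_p$, gives

$$\delta\tau=\int_\sigma^{t_0}c^*(s,p)\,ds+\int_p^qX_p^*(\sigma,y)(p-y)\,dy,$$

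$$\delta\tau_p=\int_\sigma^{t_0}c_p^*(s,p)\,ds+\int_p^qX_p^*(\sigma,y)\,dy.$$

Substitute these in (4):

$$X_p\,\delta_Lp=NR+BD. \tag{18}$$

Here $N$ is the mean of $X_p^*(\sigma,y)[1+\beta(p-y)]$ over $y$ between $p$ and $q$, and $B$ is the mean of $(c_p^*+\beta c^*)(s,p)$ over $s$ between $\sigma$ and $t_0$. The mean over a single point is the value there.

*Step 3: Bounds on the coefficients.* Both $\beta$ and $-c_p^*/c^*$ lie in $[0,p/(1-p^2)]$, and $c^*\le1$. Hence

$$|B|\le\sin\Theta/\cos^2\Theta. \tag{19}$$

Moreover,

$$N\ge(1-q^2)^{3/2}X_p^*(\sigma,q). \tag{20}$$

Indeed, for $q\le y\le p$ the quantity being averaged is at least $X_p^*(\sigma,q)$. For $p\le y\le q$, multiply the two inequalities

$$X_p^*(\sigma,y)\ge\Big(\frac{1-q^2}{1-y^2}\Big)^{3/2}X_p^*(\sigma,q),\qquad 1+\beta(p-y)\ge\frac{1-py}{1-p^2}\ge(1-y^2)^{3/2}.$$

The first holds because $(1-q^2m)/(1-y^2m)$ is nonincreasing in $m$.

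It follows that $N/X_p$ lies between positive constants and that $B/X_p$ is bounded. Since $dx=X_p^*(\sigma,q)\,dq$ along the event, (20) also gives

$$\Lambda(x):=\int_0^x\frac{dy}{N}\le\int_0^{\sin\Theta}\frac{dq}{(1-q^2)^{3/2}}=\tan\Theta. \tag{21}$$

*Step 4: The upper bounds, and the case of large $K$.* By (16) and (7),

$$(\sqrt w\,|D|)(x)\le\frac{\sqrt\mu}{\cos\Theta}\int_0^xe^{-K(x-y)}(\sqrt w\,|R|)(y)\,dy.$$

Young's convolution inequality gives

$$\int wD^2dx\le\frac{\mu}{\cos^2\Theta}\min(\ell,1/K)^2\int wR^2dx .$$

This is the third bound in (14). The second follows from (18), because (3) bounds the offsets in $\Omega$ by $v_{\max}t_{\max}$. When $K$ is large, the term $BD$ in (18) is dominated by $NR$ in the weighted norm, and the first bound follows too.

*Step 5: The angle condition.* Put $P(x)=\int_0^xNR^2/X_p$. The Cauchy–Schwarz inequality, $c^2\ge1-p^2$ and (17) give

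$$D(x)^2\le P(x)\int_0^x\frac{X_p}{Nc^2}\le\frac{P\,X_p\,\Lambda}{\cos^2\Theta}(x).$$

Since $R^2/X_p=P'\Lambda'$, combining this with (19) gives

$$\frac{|BDR|}{X_p}\le\frac{\sin\Theta}{\cos^3\Theta}\sqrt{PP'}\,\sqrt{\Lambda\Lambda'}.$$

Integrate, and use Cauchy–Schwarz and (21). For every unmuted offset $y$,

$$\int_0^y\frac{|BDR|}{X_p}\le\frac{\sin\Theta}{\cos^3\Theta}\,\frac{P(y)\Lambda(y)}2\le\eta\int_0^y\frac{NR^2}{X_p},\qquad \eta=\frac{\sin^2\Theta}{2\cos^4\Theta}. \tag{22}$$

Let $\bar w(x)=\sup_{y\ge x}w(y)$. By (7), $w\le\bar w\le\mu w$. The superlevel sets of $\bar w$ are intervals starting at zero. Integrating (22) over these levels inserts the weight $\bar w$ on both sides. With (18), this gives

$$\int wR\,\delta_Lp\,dx\ge(1-\mu\eta)\int w\,\frac{N}{X_p}R^2dx .$$

The first alternative in (13) says precisely that $\mu\eta<1$. **Q.E.D.**

Multiply (14) by $r(\sigma)^2$ and integrate in $\sigma$. The result is (9) with $d=0$, which proves

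**Theorem 2:** Let $\mathcal A$ be an admissible set of laminates, and let the mute have aperture $\Theta$ and satisfy (7) and (13). Then, with exact moveout, every model in $\mathcal A$ and all data (5) satisfy

$$J\le C(g+\lambda^2+\|E\|^2).$$

In particular, every stationary point is a global minimizer up to $O(\lambda^2+\|E\|^2)$.

For $\mu=1$ the first alternative in (13) reads $\Theta<45^\circ$.

Theorem 2 has a consequence which mentions only ordinary velocities.

**Corollary:** Let $\mathcal A$ be an admissible set of velocities, let $b=0$, and let the mute be supported in the cone (6) and satisfy (7) and (13). Suppose that $m\in\mathcal A$ minimizes $J$ among all smooth functions with values in $[m_-,m_+]$ in some $L^2$ neighborhood of $m$. Then $J[m]\le C(\lambda^2+\|E\|^2)$.

**Proof of Corollary:** Fix $\hat m\in\mathcal A$ and a small $\epsilon>0$. Choose smooth $\chi_i$ with values in $[0,1]$, equal outside a set of measure $1/i$ to the indicator of $\{s: is\bmod1<\epsilon\}$. Put $m_i=m+\chi_i(\hat m-m)$. Then $\|m_i-m\|^2\le C\epsilon+o(1)$, so $J[m_i]\ge J[m]$ for large $i$.

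The functions $\tau$ and $X$ of $m_i$ converge, uniformly for $|p|v_{\max}\le\sin\Theta$, to those of the laminate $c_\epsilon=(1-\epsilon)c+\epsilon\hat c$. By compactness and the uniqueness of rays, the slownesses $p_i$ converge uniformly on $\Omega$ to that of $c_\epsilon$.

The $p_i$ are also uniformly $C^1$-bounded on $\Omega$, since the Jacobian matrix of the ray map contains no $s$ derivative of $c$. So the operators $\phi p_i\partial_t$ are uniformly bounded from $L^2$ to $H^{-1}$. They converge on smooth functions, hence on all of $L^2$. Thus $J[c_\epsilon]=\lim J[m_i]\ge J[m]$.

It follows that $m$ is stationary when $\mathcal A$ is regarded as a set of laminates, and Theorem 2 applies. **Q.E.D.**

## GLOBAL ANALYSIS OF STATIONARY POINTS WITH EXACT MOVEOUT: SMOOTH VELOCITIES

Now let $\mathcal A$ be an admissible set of velocities, with the ordinary variations. Make three assumptions.

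- **(i)** The members of $\mathcal A$ agree on $[0,t_1]$, where $0<t_1<t_{\max}$.
- **(ii)** The mute is $\phi=\psi(x/\ell)\zeta(t)$. Here $\psi\ge0$ is smooth, even, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\psi(0)>0$. The factor $\zeta\ge0$ belongs to $C_0^\infty(0,t_{\max})$ and is nonincreasing on $[t_1,t_{\max}]$.
- **(iii)** For some $\gamma\in(0,1]$ and $h>0$, every interval $V\subset[t_1,t_{\max}]$ of length $h$ satisfies $\int_Vr^2\ge\gamma h$.

Suppose that $\ell^4\le c_0\gamma$, where $c_0\le1$ will be chosen small. In Steps 1–4, $c_0$ and the constants $C$ depend only on $\mathcal A$, $m_\pm$, $t_1$, $\zeta$ and $a_\pm$. In particular they are independent of $\ell$, $\gamma$ and $h$. Constants $C_k$ may depend also on an integer $k\ge2$.

Condition (7) holds with $\mu=(a_+/a_-)^2$ and $K=0$. Fix $\Theta>0$ with $\mu\sin^2\Theta<2\cos^4\Theta$. For small $c_0$ the mute lies in the cone (6), so the Key Lemma applies. By (3), $|p|$ and $|x|$ are comparable on $\Omega$. Events with $\sigma\le t_1$ contribute nothing to (9), so take $\sigma>t_1$. Define

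$$e(s)=\int_0^s(m^*-m),\qquad Y(\sigma)=\int_0^\sigma e^2,\qquad Y_1(\sigma)=\int_0^\sigma(e')^2,\qquad n(\sigma)=\int wx^2dx .$$

By (ii), and because $T^*(\sigma,x)\ge\sigma$ increases with $\sigma$,

$$n(\sigma)\le C\,n(s)\qquad\text{for } t_1\le s\le\sigma. \tag{23}$$

The standard interpolation inequality $\|e'\|\le C_k\|e\|^{1-1/k}\|e\|_{H^k}^{1/k}$ holds on $[0,\sigma]$, uniformly for $t_1\le\sigma\le t_{\max}$. Since $\mathcal A$ is $C^\infty$-bounded,

$$Y_1\le C_kY^{1-1/k},\qquad\text{and in particular}\quad Y_1^2\le CY. \tag{24}$$

*Step 1: Comparison with lamination.* For $\delta m=m^*-m=e'$,

$$\delta c=\frac{c^{*2}-c^2}{2c}=(c^*-c)+\frac{p^4(e')^2}{2c\,(c+c^*)^2}.$$

So (4) gives $\delta p=\delta_Lp+Z$, where

$$|Z|\le C|p|^3\int_0^{t_0}(e')^2\le C|x|^3\big(Y_1(\sigma)+|D|\big). \tag{25}$$

It remains to bound $Z$ by a small multiple of the residual.

*Step 2: One event controls $e$ at its own depth.* Since $X^*(\sigma,q)=x=X(t_0,p)$,

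$$X^*(\sigma,p)-X(\sigma,p)=[X^*(\sigma,p)-X^*(\sigma,q)]+[X(t_0,p)-X(\sigma,p)]=O(|R|+|D|).$$

On the other hand, $X(\sigma,p)=p\int_0^\sigma m(1-p^2m)^{-1/2}ds$. The $m$ derivative of this integrand is $1$ plus $p^2$ times a smooth function of $(m,p)$. Hence there is a function $\vartheta(s,p)$, uniformly bounded together with $\vartheta_s$, such that

$$X^*(\sigma,p)-X(\sigma,p)=p\int_0^\sigma e'(1+p^2\vartheta)\,ds=p\,e(\sigma)\big(1+p^2\vartheta(\sigma,p)\big)-p^3\int_0^\sigma e\,\vartheta_s\,ds.$$

For small $c_0$ we have $|p^2\vartheta|\le\frac12$, and therefore

$$x^2e(\sigma)^2\le C\big(R^2+D^2+x^6Y(\sigma)\big).$$

Integrate against $w$ and use the third bound in (14):

$$n(\sigma)e(\sigma)^2\le Cj(\sigma)+C\ell^4n(\sigma)Y(\sigma). \tag{26}$$

*Step 3: The shallower events control $Y$.* I claim that

$$Y(\sigma)\le\frac4\gamma\int_{t_1}^\sigma r^2e^2+8h^2Y_1(\sigma). \tag{27}$$

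If $\sigma-t_1<h$, this follows from $e=0$ on $[0,t_1]$. Otherwise divide $[t_1,\sigma]$ into intervals $V$ with lengths between $h$ and $2h$. For $s,\tilde s\in V$,

$$e(s)^2\le2e(\tilde s)^2+4h\int_V(e')^2.$$

Average over $\tilde s$ with weight $r(\tilde s)^2$, whose mass is at least $\gamma h$. Then integrate in $s$ and sum over $V$ to obtain (27).

Suppose that $n(\sigma)>0$. By (23) and (26), for $t_1<s\le\sigma$,

$$e(s)^2\le Cj(s)/n(\sigma)+C\ell^4Y(\sigma).$$

Insert this in (27), using $\int r^2j=\|R\|_r^2$ and $\|r\|\le1$. By (24) and Young's inequality, $8h^2Y_1\le\frac14Y+C_kh^{2k}$. Therefore

$$Y\le\frac{C\|R\|_r^2}{\gamma\,n}+\Big(\frac{C\ell^4}{\gamma}+\frac14\Big)Y+C_kh^{2k}.$$

For small $c_0$ the middle term can be absorbed, which leaves

$$n(\sigma)Y(\sigma)\le\frac C\gamma\|R\|_r^2+C_k\,n(\sigma)h^{2k}. \tag{28}$$

This also holds trivially when $n(\sigma)=0$.

*Step 4: Conclusion.* Use (25) and (14), and then (24) and (28):

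$$\|Z\|_r^2\le C\ell^4\int r^2\,n\,Y_1^2\,d\sigma+C\ell^8\|R\|_r^2\le\frac{C\ell^4}{\gamma}\|R\|_r^2+C_kh^{2k}.$$

Decrease $c_0$ so that $\|Z\|_r\le\frac\kappa2\|R\|_r+C_kh^k$, with $\kappa$ from the Key Lemma. Then (14) gives

$$\langle R,\delta p\rangle_r\ge\tfrac\kappa4\|R\|_r^2-C_kh^{2k},\qquad \|\delta p\|_r\le C\|R\|_r+C_kh^k.$$

This is (9) with $d=C_kh^k$, so (10) holds.

Finally, the square RMS velocity is $v_{\rm RMS}^2(s)=s^{-1}\int_0^sm$. Thus $(v^*_{\rm RMS})^2-v_{\rm RMS}^2=e(s)/s$, which vanishes for $s\le t_1$. If $t_2>t_1$ and $\zeta(t_2)>0$, then $n(t_2)$ has a positive lower bound independent of the target. So (28) and (10) bound the RMS velocity error on $[0,t_2]$. This proves

**Theorem 3:** Let $\mathcal A$ be an admissible set of velocities, and assume (i)–(iii). There is $c_0>0$, depending only on $\mathcal A$, $m_\pm$, $t_1$, $\zeta$ and $a_\pm$, with the following property. If $\ell^4\le c_0\gamma$, then with exact moveout and data (5), every $m\in\mathcal A$ satisfies, for every $k\ge2$,

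$$J\le C\big(g+\lambda^2+\|E\|^2+h^{2k}\big).$$

A bound of the same form holds for $\int_0^{t_2}(v_{\rm RMS}-v^*_{\rm RMS})^2$ whenever $t_2>t_1$ and $\zeta(t_2)>0$. The constant $C$ may depend also on $k$, $\gamma$ and $t_2$, but not on $h$.

If $\lambda\le1$ and $h=O(\lambda^\theta)$ for some fixed $\theta>0$, the last term is absorbed in $\lambda^2$ by taking $k$ large. Every stationary point then has value $O(\lambda^2+\|E\|^2)$ and RMS velocity error $O(\lambda+\|E\|)$.

## SHARPNESS OF THE APERTURE BOUND

Deep reflections cannot distinguish a stack of layers from the same stack upside down. Their nonhyperbolic moveout does distinguish both stacks from the average of the two. The resulting barrier in the objective has height of order $\ell^7$, whereas reflections from inside the stack contribute only $O(\gamma\ell^3)$. The following construction makes this precise.

Take $a=1$, $b=0$, $E=0$ and $0<t_1<t_2<t_3<t_{\max}$. Use a mute as in (ii), with $\zeta=1$ on $[t_1,t_3]$. Let $\xi\in C_0^\infty(t_1,t_2)$ be nonzero and odd about the midpoint of that interval. For a constant $m_0\in(m_-,m_+)$ and $\xi$ small enough, the segment

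$$\mathcal A=\{m_\alpha=m_0+\alpha\xi:\ |\alpha|\le2\}$$

is admissible and satisfies (i). The target is $\alpha=1$, where $J=0$.

Fix a nonzero $\rho_0\ge0$ in $C_0^\infty(t_2,t_3)$ with $\int\rho_0\le\frac14$. For $0<\gamma\le\min(1,1/(4t_{\max}))$, put

$$\rho=\gamma+\rho_0,\qquad r(\sigma)=\sqrt{2\rho(\sigma)}\,\cos\omega\sigma .$$

Then $\|r\|\le1$ and $\lambda=O(1/\omega)$, and (iii) holds with $h=\pi/\omega$. The function $j=j_\alpha(\sigma)$ is jointly continuous. So (8) and the Riemann–Lebesgue lemma give

$$2J[m_\alpha]\to\Phi(\alpha):=\int\rho\,j_\alpha\,d\sigma\qquad(\omega\to\infty),$$

uniformly in $\alpha$. Three properties of the continuous function $\Phi$ are needed. The constants in the first two are independent of $\ell$ and $\gamma$.

*The value at $\alpha=-1$.* The model $m_{-1}$ is $m_1$ reflected within $[t_1,t_2]$. Hence $\tau_{-1}=\tau_1$ for $t_0\ge t_2$, and $R=0$ on all events with $\sigma\ge t_2$. On the other events $\rho=\gamma$, and $|R|\le C|x|$ by (3). Thus

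$$\Phi(-1)\le C\gamma\ell^3.$$

*The values at $\alpha=0$ and $\alpha=-2$.* Since $\int\xi=0$, expansion of the square root gives, for $t_0\ge t_2$,

$$\tau_\alpha-\tau_1=\tfrac18(1-\alpha^2)\|\xi\|^2p^4+O(p^6).$$

The difference $T_\alpha-T_1$ lies between the values of $\tau_\alpha-\tau_1$ at the maximizers of $\tau_\alpha+px$ and of $\tau_1+px$. Both maximizers equal $x/(m_0t_0)+O(x^3)$. Now $T_\alpha(\sigma+D,x)=T_1(\sigma,x)$ and $T_{t_0}=1+O(x^2)$. For $\sigma$ in the support of $\rho_0$, it follows that

$$D=\frac{(\alpha^2-1)\|\xi\|^2}{8m_0^4\sigma^4}\,x^4+O(x^6).$$

This is a Taylor expansion of a smooth function, so it may be differentiated. By (16),

$$R=cD'=\frac{(\alpha^2-1)\|\xi\|^2}{2m_0^4\sigma^4}\,x^3+O(x^5).$$

For small $\ell$, therefore, $\Phi(0)$ and $\Phi(-2)$ are both at least $\ell^7/C$.

*Positivity.* As $x\to0$ along the event $\sigma$, we have $x/p\to\int_0^\sigma m_\alpha$ and $x/q\to\int_0^\sigma m_1$. For $\alpha\ne1$ these limits differ on a nonempty open subset of $(t_1,t_2)$. Since $\rho>0$, the minimum of $\Phi$ over $[-2,0]$ is positive.

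If $\ell$ is small and $\ell^4/\gamma$ is large, then $\Phi(-1)<\min(\Phi(0),\Phi(-2))$. For all large $\omega$, the minimum of $J[m_\alpha]$ over $[-2,0]$ is then attained at an interior point, and is at least $\frac14\min_{[-2,0]}\Phi$. This proves

**Theorem 4:** For the segment $\mathcal A$ above, there are $\ell_0,C_0>0$ with the following property. Whenever $0<C_0\gamma\le\ell^4\le\ell_0^4$, there is a family of noise free data satisfying (i)–(iii), with $\lambda$ and $h$ of order $1/\omega\to0$, for which $J$ has a local minimizer over $\mathcal A$ at some $\alpha\in(-2,0)$. Its value stays bounded away from zero, while the global minimum is zero.

Thus the condition $\ell^4\le c_0\gamma$ in Theorem 3 can be improved only in its constant, and no fixed aperture serves all reflectivities. The example concerns stationarity relative to $\mathcal A$; it does not assert that the gradient vanishes in directions leaving $\mathcal A$. By Theorem 2, these spurious minimizers cease to be stationary, for large $\omega$, once laminations of the members of $\mathcal A$ are allowed.

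## REFERENCES

Diebold, J. B., and Stoffa, P. L., 1981, The traveltime equation, tau-p mapping, and inversion of common midpoint data: Geophysics, **46**, 238–254.

Gerver, M., and Markushevich, V., 1966, Determination of a seismic wave velocity from the travel-time curve: Geophysical Journal of the Royal Astronomical Society, **11**, 165–173.

Opial, Z., 1960, Sur une inégalité: Annales Polonici Mathematici, **8**, 29–32.

Stolk, C. C., c. 2002, On the stationary points of the seismic reflection tomography and differential semblance functionals in laterally homogeneous media: report, The Rice Inversion Project (cited from memory).

Stolk, C. C., and Symes, W. W., 2003, Smooth objective functionals for seismic velocity inversion: Inverse Problems, **19**, 73–89.

Symes, W. W., 1999, All stationary points of differential semblance are asymptotic global minimizers: Layered acoustics: Stanford Exploration Project Report **100**, 71–92.

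Symes, W. W., and Carazzone, J., 1991, Velocity inversion by differential semblance optimization: Geophysics, **56**, 654–663.

Symes, W. W., Chen, H., and Minkoff, S. E., 2022, Solution of an acoustic transmission inverse problem by extended inversion: arXiv:2201.08891.

Young, L. C., 1969, Lectures on the calculus of variations and optimal control theory: Saunders, Philadelphia.
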